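# Worst-Case CVaR of Compounded Wealth Under Stagewise Independence and Correlation Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case conditional value-at-risk (CVaR) of terminal wealth in a $T$-period portfolio model. Returns are independent over time, their means and variances are known, and their correlations are known up to intervals. Portfolio weights are fixed in advance and gross portfolio returns are nonnegative. The risk measure is applied once, to compounded wealth, rather than recursively. For every confidence level $\alpha\ge(1-1/(2T))^T$, and hence for every $\alpha\ge e^{-1/2}\approx0.607$, the worst case is a crash model: each period has two outcomes, and their ratio is the same in all periods. For constant weights the value has a closed form and the optimal portfolio solves a convex program. These results follow from a sharp inequality for products of independent nonnegative variables. In the same range of $\alpha$, the inequality holds with the variance replaced by a Rényi divergence of any order at least $1/2$. For $T\ge2$ the formula cannot be extended to $\alpha<1/2$.

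## 1 Introduction

Mean-risk portfolio selection requires a return distribution, whereas an investor can usually estimate only a few moments. Distributionally robust models therefore evaluate risk under the least favourable distribution with these moments. For one period the theory is explicit. Scarf [14] and Lo [9] bounded expected excesses, El Ghaoui et al. [2] treated value-at-risk, and Li [6] covered spectral risk measures. In the last two cases the worst-case risk is a linear combination of mean and standard deviation.

For several periods, closed forms have been obtained by changing the objective. Liu et al. [8] and Tsang, Sit and Wong [15] assess risk period by period, and the latter allow ambiguous correlations and assume stagewise independent returns. Their nested objective is suited to dynamic programming. It charges a tail loss at every stage, however, and so does not measure the tail of the wealth finally received. Rujeerapaiboon, Kuhn and Wiesemann study terminal wealth directly, through a quadratic approximation [12] and through Chebyshev inequalities for products [13]. Their uncertainty sets constrain correlations over time and do not impose independence.

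Independence makes the problem difficult. The admissible joint laws form a nonconvex set, so moment duality no longer gives the answer. For *sums* of independent variables, Li and Prokhorov [7] put forward a sharp expected-loss bound attained by two-point laws of equal range. A related inequality underlies Lebedev's work on hypergraph degrees [5]. Wealth is a *product*, and taking logarithms does not reduce it to a sum problem, because both the moment constraints and the objective concern the returns themselves. To our knowledge, the sharp CVaR bound for a product of independent returns has not been found before.

We make three contributions, all for $\alpha\ge(1-1/(2T))^T$.

1. We find the exact worst-case CVaR of a product of independent nonnegative returns with given means and possibly unequal dispersion bounds (Theorem 1). Dispersion may be measured by the variance, by any moment of order above one, by relative entropy or by Hellinger distance.
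2. We solve the non-nested counterpart of the model in [15] for weights fixed in advance, and reduce the choice of a constant mix to a convex program (Theorem 2).
3. We prove a comparison principle for product measures, under which Bernoulli experiments are least favourable given coordinatewise Hellinger distances (Proposition 2).

Section 2 formulates the problem and Sect. 3 presents the solution. Section 4 states the comparison results behind it. Section 5 gives an illustration and Sect. 6 concludes. Complete proofs appear in the Supplementary Material below.

## 2 Multi-period Portfolio Problem Formulation

There are $n$ assets with gross return vectors $r_1,\dots,r_T$. Fix a mean vector $\mu$ with positive entries and a diagonal matrix $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ of standard deviations. Let $\mathcal C$ be the set of correlation matrices lying entrywise between two given bounds, assumed nonempty. As in [15], the one-period uncertainty set is

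$$\mathcal P=\{\text{laws of } r:\ \mathbb Er=\mu,\ \operatorname{Cov}(r)=\sigma C\sigma\text{ for some }C\in\mathcal C\}.$$

The investor rebalances to deterministic weights $w_t\ge0$ with $\mathbf 1^\top w_t=1$. Unit initial wealth grows to $W_T=\prod_t w_t^\top r_t$. We study

$$\mathcal R_\alpha(w_1,\dots,w_T)=\sup\ \mathrm{CVaR}_\alpha(-W_T),\tag{1}$$

where the supremum is over independent $r_t$ with laws in $\mathcal P$ and $w_t^\top r_t\ge0$ almost surely. Put

$$m(w)=\mu^\top w,\qquad s(w)=\max_{C\in\mathcal C}\sqrt{w^\top\sigma C\sigma w}.$$

We use the dual representation

$$\mathrm{CVaR}_\alpha(-W)=-\frac{\mathbb EW-\max\{\mathbb E[fW]:0\le f\le1,\ \mathbb Ef=\alpha\}}{1-\alpha}.\tag{2}$$

Throughout, $\alpha_T=(1-1/(2T))^T$, which increases from $1/2$ to $e^{-1/2}$. We always write $q=1-p$ and $q_t=1-p_t$.

## 3 Semi-analytical Solution

For $R\ge0$ with $\mathbb ER=1$, define

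$$D_a(R)=\frac{\ln\mathbb ER^a}{a-1},\qquad D_1(R)=\mathbb E[R\ln R].$$

This is the Rényi divergence of order $a$, and $D_2(R)=\ln(1+\operatorname{Var}R)$. At $a=1$, all formulas below are read as limits.

For $p\in[0,1/2]$ and $\tau\in[0,1]$, put $G(\tau)=q+\tau p$. The *crash variable* $R(p,\tau)$ equals $\tau/G(\tau)$ with probability $p$ and $1/G(\tau)$ otherwise. Write $\mathsf D(p,\tau)=D_a(R(p,\tau))$, and $G_t(\tau)=q_t+\tau p_t$. The first lemma calibrates crash variables to given dispersion bounds.

**Lemma 1** *Let $a\ge1/2$, $1/2\le\alpha<1$ and $L=\ln(1/\alpha)$. For $\epsilon\in\mathbb R_+^T$ with $0<\sum_t\epsilon_t\le L$, there are unique $p_t\in[0,1/2]$ and $\tau\in[0,1)$ such that*

$$\prod_tq_t=\alpha,\qquad \mathsf D(p_t,\tau)=\epsilon_t\quad(t=1,\dots,T).\tag{3}$$

*Set $B(\epsilon)=\alpha/\prod_tG_t(\tau)$. Also set $B(0)=\alpha$, and $B(\epsilon)=1$ if $\sum_t\epsilon_t>L$. Then $B$ is continuous and nondecreasing. If $\sum_i\epsilon_i<L$ and $\epsilon_t>0$, then $\tau>0$ and*

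$$\frac{\partial\ln B}{\partial\epsilon_t}=\beta_t:=\frac{(a-1)\,G_t(\tau^a)}{a\,q_t\,(1-\tau^{a-1})}>0.\tag{4}$$

The main theorem shows that no other independent returns are worse.

**Theorem 1** *Let $a\ge1/2$ and $\alpha_T\le\alpha<1$. Let $R_1,\dots,R_T$ be independent and nonnegative, with $\mathbb ER_t=1$ and $D_a(R_t)\le\epsilon_t<\infty$. Then every random variable $f$ with $0\le f\le1$ and $\mathbb Ef=\alpha$ satisfies*

$$\mathbb E\Big[f\prod_tR_t\Big]\le B(\epsilon).\tag{5}$$

*Equivalently, $\mathrm{CVaR}_\alpha(-\prod_tR_t)\le-(1-B(\epsilon))/(1-\alpha)$. The bound is attained for every $\epsilon$. When $0<\sum_t\epsilon_t\le L$, it is attained by the crash variables determined by (3).*

For $a=2$ and a common variance bound $\theta^2$, the solution of (3) has $q_t=\alpha^{1/T}$. Since $1/G(\tau)=1+\theta\sqrt{p/q}$, we obtain

$$B=\min\{1,\ \alpha(1+\theta c)^T\},\qquad c=\sqrt{\alpha^{-1/T}-1}.\tag{6}$$

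**Remark 1** With $\theta=\Theta/\sqrt T$ and $T\to\infty$, (6) tends to $\min\{1,\alpha e^{\Theta\sqrt{\ln(1/\alpha)}}\}$. For $0<\Theta^2<\ln(1/\alpha)$, the extremal wealth converges to a geometric Poisson variable. Thus many small independent periods do not make the worst case lognormal.

**Remark 2** Formula (6) fails for every $\alpha<1/2$ when $T\ge2$ and $\theta$ is small. Let $\bar\alpha=1-\alpha$ and $\bar c=\sqrt{\bar\alpha^{-1/T}-1}$. Take $R_t=1-\theta\bar c$ with probability $\bar\alpha^{1/T}$ and $R_t=1+\theta/\bar c$ otherwise. Let $f$ indicate at least one upward move. The left side of (5) is then $\alpha+\theta T\bar\alpha\bar c+O(\theta^2)$, while (6) is $\alpha+\theta T\alpha c+O(\theta^2)$.

The function $\chi(u)=\ln(1+(\alpha/\bar\alpha)^2(e^u-1))$ is strictly convex, with $\chi(0)=0$ and $\chi(L)=\ln(1/\bar\alpha)$. Hence $\chi(L/T)<\chi(L)/T$, which says $\alpha c<\bar\alpha\bar c$.

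We now return to the portfolio problem.

**Theorem 2** *Let $\alpha_T\le\alpha<1$, $a=2$ and $\epsilon_t=\ln(1+s(w_t)^2/m(w_t)^2)$. The supremum in (1) is attained, and*

$$\mathcal R_\alpha(w_1,\dots,w_T)=-\frac{1-B(\epsilon)}{1-\alpha}\prod_tm(w_t).\tag{7}$$

*For a constant mix $w$, with $c$ as in (6),*

$$\mathcal R_\alpha(w,\dots,w)=-\frac{\big[m(w)^T-\alpha\,(m(w)+c\,s(w))^T\big]_+}{1-\alpha}.\tag{8}$$

*An optimal constant mix is obtained from the convex program*

$$\begin{aligned}\underset{y,z,w}{\text{maximize}}\quad&y\\ \text{subject to}\quad&\big\|\big(y,\ \alpha^{1/T}(\mu^\top w+cz)\big)\big\|_T\le\mu^\top w,\\&s(w)\le z,\quad \mathbf 1^\top w=1,\quad w\ge0,\end{aligned}\tag{9}$$

*where $\|\cdot\|_T$ is the $\ell_T$ norm. Its worst-case CVaR is $-(y^*)^T/(1-\alpha)$. If (9) is infeasible, every constant mix has worst-case CVaR zero.*

**Remark 3** Expected wealth is the same under all admissible laws. Hence (7) also gives the worst case of $\lambda\mathbb E+(1-\lambda)\mathrm{CVaR}_\alpha$ for $0\le\lambda\le1$. These are the spectral measures used in the real-data study of [15], whose levels $0.654$, $0.884$ and $0.920$ are all covered.

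**Remark 4** If each asset return, rather than the portfolio return, must be nonnegative, then (7) remains an upper bound. It remains exact if $\sum_t\epsilon_t\le L$, all $\epsilon_t>0$, and $\mu_i\ge\sigma_i(\sqrt n+\sqrt{q_t/p_t})$ for all $i,t$.

## 4 Comparison with Bernoulli Distributions

Theorem 1 rests on two comparisons. The first concerns sums.

**Proposition 1** *Let $p_t\ge0$ with $\sum_tp_t\le1/2$. If the $Y_t$ are independent, with $\mathbb EY_t=p_t$ and $\operatorname{Var}Y_t\le p_tq_t$, then*

$$\mathbb E\Big(1-2\sum_tY_t\Big)_+\le\prod_tq_t.$$

This is a reparametrization of the bound put forward in [7], where the log-convexity argument for binomial laws also appears. We claim no priority for the statement. We give a separate, complete proof for arbitrary laws and unequal variances, which does not use a reduction to two-point laws.

The second comparison passes from sums to products.

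**Proposition 2** *Let $P_t,Q_t$ be probability measures on finite sets, with products $P,Q$. Let $p_t\ge0$, $\sum_tp_t\le1/2$ and $0<\tau<1$. Suppose that*

$$\sum_x\sqrt{P_t(x)Q_t(x)}\ \ge\ \mathbb E\sqrt{R(p_t,\tau)}\qquad(t=1,\dots,T).$$

*Then, for $0\le f\le1$,*

$$\mathbb E_Pf\le\prod_tq_t\quad\Longrightarrow\quad\mathbb E_Qf\le\prod_t\frac{q_t}{G_t(\tau)}.$$

Proposition 2 does not apply directly under a variance constraint. A return may have the variance of a crash variable and yet have a smaller $\mathbb E\sqrt R$. We therefore apply it to an *extremal* counterexample to (5). By (4), such a counterexample can never fall below the crash level $\tau/G_t(\tau)$, and this support bound restores the required Hellinger inequality.

## 5 Numerical Illustration

Take a constant mix with $m=1$, $s=0.01$ and $T=21$, and put $k_\alpha=\sqrt{\alpha/(1-\alpha)}$. The nested CVaR criterion values it at $(1-k_\alpha s)^T$. The one-period bound applied to terminal wealth gives $1-k_\alpha\sqrt{(1+s^2)^T-1}$. Table 1 compares these with the exact guarantee $-\mathcal R_\alpha$.

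**Table 1** Tail wealth under three criteria

| $\alpha$ | Nested | One-period bound | Exact (8) | Crash factor $\tau$ |
|---|---|---|---|---|
| 0.654 | 0.748 | 0.937 | 0.942 | 0.929 |
| 0.884 | 0.556 | 0.873 | 0.876 | 0.869 |
| 0.920 | 0.485 | 0.845 | 0.847 | 0.841 |

In this example nesting greatly overstates terminal risk. Independence improves only slightly on the one-period bound, and Theorem 2 shows that no further improvement is possible from this information.

## 6 Conclusion

For weights fixed in advance, nonnegative portfolio returns and $\alpha\ge\alpha_T$, we have determined the worst-case CVaR of compounded wealth under stagewise independence. Correlation uncertainty enters through the worst-case standard deviation, and the extremal distribution consists of crashes of one common relative size. We have not settled the levels $1/2\le\alpha<\alpha_T$. General spectral functions and wealth-dependent rebalancing also lie outside these results.

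## Supplementary Material

### A Proof of Lemma 1

Let $x=\ln\tau<0$ and $K(x)=\ln(q+pe^x)$, so that $\mathsf D=(K(ax)-aK(x))/(a-1)$. For $p>0$, strict convexity of $K$ gives

$$\partial_x\mathsf D=\frac{a(K'(ax)-K'(x))}{a-1}<0.$$

The function $k=\partial_pK=(e^x-1)/(q+pe^x)$ vanishes at $0$ and is strictly convex on $x<0$, because $p\le1/2$. Thus $u\mapsto k(ux)/u$ has positive derivative, and

$$\partial_p\mathsf D=a\,\frac{k(ax)/a-k(x)}{a-1}>0.$$

Moreover, $\mathsf D$ is continuous, $\mathsf D(p,0)=-\ln q$ and $\mathsf D(p,1)=\mathsf D(0,\tau)=0$.

Start at $\tau=0$, where the solutions of $\mathsf D(p_t,\tau)=\epsilon_t$ satisfy $\prod q_t=e^{-\sum\epsilon_t}\ge\alpha$. As $\tau$ grows, each nonzero $p_t$ increases strictly and continuously until one reaches $1/2$. At that point $\prod q_t\le\alpha$. This proves existence and uniqueness in (3).

The map $(p,\tau)\mapsto\epsilon$ is a continuous surjection from the compact set $\{p\ge0:\prod q_t=\alpha\}\times[0,1]$ onto $\{\epsilon\ge0:\sum\epsilon_t\le L\}$. The continuous function $\alpha/\prod G_t(\tau)$ is constant on its fibres and equals $1$ at $\tau=0$. Hence $B$ is continuous.

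For (4), discard the indices with $\epsilon_t=0$. By the strict signs above and the implicit function theorem, $(p,x)$ is smooth in $\epsilon$. Direct differentiation gives

$$-d\ln G_t(\tau)=\beta_t\,d\,\mathsf D(p_t,\tau)+\lambda\,\frac{dp_t}{q_t},\qquad \lambda=\frac{\tau(1-\tau^a)-a(1-\tau)\tau^a}{a(\tau-\tau^a)}.$$

Here $\lambda$ does not depend on $t$, and $\sum dp_t/q_t=0$ by (3). Summing proves (4), and monotonicity follows. ∎

### B Proof of Proposition 2

Consider any product measure. Let $f_t$ be the conditional expectation of $f$ given coordinate $t$. Apply Proposition 1 to

$$Y_t=p_t-\sqrt{p_tq_t}\,\frac{f_t-\mathbb Ef}{\operatorname{sd}(f_t)},$$

taking $Y_t=p_t$ if $f_t$ is constant. Since $f(1-2\sum Y_t)\le(1-2\sum Y_t)_+$, we get

$$\Big(1-2\sum_tp_t\Big)\mathbb Ef+2\sum_t\sqrt{p_tq_t}\,\operatorname{sd}(f_t)\le\prod_tq_t.\tag{10}$$

For $0\le u\le u_1=\frac12\ln(1/\tau)$, define angles by $\tan\omega_t(u)=e^{-u}\sqrt{p_t/q_t}$. Then $\dot\omega_t=-\sin\omega_t\cos\omega_t$ and

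$$\cos(\omega_t(0)-\omega_t(u_1))=\mathbb E\sqrt{R(p_t,\tau)}.$$

By hypothesis, the angle between the unit vectors $\sqrt{P_t}$ and $\sqrt{Q_t}$ is at most $\omega_t(0)-\omega_t(u_1)$. We may therefore join them by a spherical arc $\xi_t(u)$ with $\|\dot\xi_t\|\le\sin\omega_t\cos\omega_t$.

Let $A(u)$ be the expectation of $f$ under the product of the measures $\xi_t(u)^2$. Put $A_*(u)=\prod\cos^2\omega_t$ and $\ell(u)=\sum\sin^2\omega_t\le1/2$. Because $\xi_t\perp\dot\xi_t$, Cauchy–Schwarz and (10), applied with $\sin^2\omega_t$ in place of $p_t$, give

$$\dot A=2\sum_t\sum_x\xi_t(x)\dot\xi_t(x)(f_t(x)-A)\le2\sum_t\|\dot\xi_t\|\operatorname{sd}(f_t)\le A_*-(1-2\ell)A.$$

On the other hand, $\dot A_*=2\ell A_*$. Thus $(A-A_*)'\le-(1-2\ell)(A-A_*)$, so $A(0)\le A_*(0)$ implies $A(u_1)\le A_*(u_1)=\prod q_t/G_t(\tau)$. ∎

### C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** *Step 1: an extremal counterexample.* Condition each $R_t$ on finite $\sigma$-fields increasing to $\sigma(R_t)$. This does not increase $D_a$, and by independence the products converge in $L^1$. Since $B$ is nondecreasing, it suffices to work on a finite product space $P=\otimes P_t$ with positive masses. We replace $f$ by its conditional expectation on this space.

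Fix $P$ and $f$. Over the compact set of probability densities $R_t$ with respect to $P_t$, maximize the continuous function

$$\frac{\mathbb E[f\prod_tR_t]}{B(D_a(R_1),\dots,D_a(R_T))}.$$

Suppose the maximum exceeds $1$, and now let $\epsilon_t=D_a(R_t)$ at a maximizer. The numerator is at most $1$, and equals $\alpha$ if $\epsilon=0$. Hence $0<\sum\epsilon_t<L$. Take $p_t$ and $\tau\in(0,1)$ from (3). By the arithmetic–geometric mean inequality,

$$\sum_tp_t\le T(1-\alpha^{1/T})\le\tfrac12.$$

*Step 2: a support bound.* Fix $t$ with $\epsilon_t>0$ and a point $x$. Replace $R_t$ by $(1-\delta)R_t+\delta\mathbf 1_x/P_t(x)$. The numerator retains at least the fraction $1-\delta$ of its value. Maximality and (4) therefore imply

$$\beta_t\,\frac a{a-1}\Big(\frac{R_t(x)^{a-1}}{\mathbb ER_t^a}-1\Big)\ge-1.$$

If $R_t(x)=0$ and $a\le1$, the derivative on the left is $-\infty$, so this case is excluded. Substitute $\mathbb ER_t^a=G_t(\tau^a)/G_t(\tau)^a$ and use the identity $G_t(\tau^a)-q_t(1-\tau^{a-1})=\tau^{a-1}G_t(\tau)$. The inequality becomes

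$$\frac{(G_t(\tau)R_t(x))^{a-1}-\tau^{a-1}}{1-\tau^{a-1}}\ge0.$$

Thus $R_t\ge x_0:=\tau/G_t(\tau)$ everywhere.

*Step 3: from $D_a$ to Hellinger distance.* We claim that $\mathbb E\sqrt{R_t}\ge\mathbb E\sqrt{R(p_t,\tau)}$. This is an equality if $a=1/2$ or $\epsilon_t=0$. Otherwise we use the classical interpolation argument for Chebyshev systems [4].

Let $x_1=1/G_t(\tau)$ and $\varphi''(x)=x^{a-2}$. The variables $R_t$ and $R(p_t,\tau)$ have the same mean and the same expectation of $\varphi$. Choose constants so that

$$v(x)=\sqrt x+b_2\varphi(x)+b_1x+b_0$$

satisfies $v(x_0)=v(x_1)=v'(x_1)=0$. By Rolle's theorem, $v''=x^{-3/2}(b_2x^{a-1/2}-1/4)$ vanishes at some $\bar x\in(x_0,x_1)$. Hence $v$ is concave before $\bar x$ and convex after it. Convexity gives $v\ge0$ on $[\bar x,\infty)$, and concavity then gives $v\ge0$ on $[x_0,\bar x]$. So $\mathbb Ev(R_t)\ge0=\mathbb Ev(R(p_t,\tau))$, which proves the claim.

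Proposition 2, with $Q_t=R_tP_t$, now yields $\mathbb E[f\prod R_t]\le\prod q_t/G_t(\tau)=B(\epsilon)$. This contradiction proves (5). The CVaR form follows from (2).

*Step 4: attainment.* For $0<\sum\epsilon_t\le L$, take independent crash variables and let $f$ indicate that no crash occurs. For $\sum\epsilon_t>L$, let $R_t=e^{\epsilon_t}$ with probability $e^{-\epsilon_t}$ and $R_t=0$ otherwise. The product is positive with probability below $\alpha$, so $f$ can equal $1$ on that event. The case $\epsilon=0$ is trivial. ∎

**Proof of Theorem 2 and Remark 4.** Theorem 1 applied to $R_t=w_t^\top r_t/m(w_t)$ gives the upper bound in (7).

For attainment we use Popescu's projection construction [10]. If $s(w_t)=0$, any law in $\mathcal P$ will do. Otherwise let $\Sigma=\sigma C\sigma$ attain $s=s(w_t)$, and let $\xi$ be the extremal variable of Step 4, standardized to mean zero and variance one. Put

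$$r_t=\mu+\frac{\Sigma w_t}{s}\,\xi+\Big(\Sigma-\frac{\Sigma w_tw_t^\top\Sigma}{s^2}\Big)^{1/2}\zeta,$$

where $\zeta$ is an independent vector of independent random signs. This law lies in $\mathcal P$, and $w_t^\top r_t=m(w_t)+s\xi$ is the required nonnegative variable. In the setting of Remark 4, coordinate $i$ differs from $\mu_i$ by at most $\sigma_i(\sqrt{q_t/p_t}+\sqrt n)$, which proves that remark.

Formula (8) follows from (6). The function $s$ is convex, being a maximum of seminorms. The norm constraint in (9) says $|y|^T\le m(w)^T-\alpha(m(w)+cz)^T$, and its right side decreases in $z$. This gives the last two assertions. ∎

### D Proof of Proposition 1

We extract identities from an extremal configuration and then integrate along a monotone path of product measures. Differentiating along the path is the idea of the Margulis–Russo formula. Choosing it by quantile functions is borrowed from transport proofs of integral inequalities [1].

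#### D.1 Two lemmas

Put $H(N,g)=g\ln N+(N-g)\ln(1-g/N)$. Let $\mathrm{kl}$ denote binary relative entropy.

**Lemma 2** *Let $A_0,A_1\ge g>0$, $N=A_0+A_1$ and $0<r<1$. Let $U$ be the quantile function of the beta law with parameters $\frac12+\frac{A_1}{2g}$ and $\frac12+\frac{A_0}{2g}$. Then on $(0,1)$,*

$$2g\ln\frac{U'}{2\sqrt{gr(1-r)}}+(A_1-g)\ln\frac Ur+(A_0-g)\ln\frac{1-U}{1-r}=-H(N,g)+N\,\mathrm{kl}\Big(\frac{A_1}N,r\Big)+\Delta,\tag{15}$$

*where the constant $\Delta$ is nonnegative and satisfies*

$$\Delta\ge g\Big(1-\frac g{\min(A_0,A_1)}\Big)\Big(0.115-\frac g{6(N-g)}\Big).$$

*Proof.* Let $h$ be the beta density. Since $U'=1/h(U)$, the left side equals $-2g\ln(2\sqrt{gr(1-r)}\,h(r))$. Put $\nu=N/(2g)$, $x=\min(A_0,A_1)/(2g)$ and $\varepsilon(y)=y\ln y-y-\ln\Gamma(y+\frac12)$. Expanding $h$ shows that the left side is

$$N\,\mathrm{kl}(A_1/N,r)-2g[\varepsilon(x)+\varepsilon(\nu-x)]$$

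plus a function of $(N,g)$ alone. At $A_1=g$ and $r=g/N$, direct evaluation gives $-H(N,g)$. Hence the identity holds with

$$\Delta=2g\int_{1/2}^x(\eta(y)-\eta(\nu-y))\,dy,\qquad\eta=-\varepsilon'.$$

Binet's formula for the digamma function $\psi$ [16, §12.32] and the duplication formula give

$$\eta(y)=\psi(y+\tfrac12)-\ln y=2\int_0^\infty\frac{u\,du}{(u^2+y^2)(e^{2\pi u}+1)}.$$

So $\eta$ decreases, whence $\Delta\ge0$, and $y^2\eta(y)$ increases to $1/24$. Also $\eta(\frac12)=\psi(1)+\ln2>0.115$. Therefore $0.115/(4y^2)\le\eta(y)\le1/(24y^2)$ for $y\ge1/2$. Integrating, and using $x\le\nu-x$, gives the stated bound. ∎

For a pair of atoms $e=(x,x')$ with $x<x'$, write $|e|=x'-x$ and $\nabla_eg=g(x')-g(x)$.

**Lemma 3** *Let $Z$ have mean zero, variance $\gamma$, and a law $P$ with two or three atoms in $[-1,1]$. If it has three atoms, assume $\gamma\le1/3$. Put $M_z=P(z)(1-z^2)$. There are constants $\phi_e>0$, a $C^1$ path $(\rho_u)_{0<u<1}$ of positive probability vectors on the atoms, and rates $j_e(u)>0$, such that for every function $g$,*

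$$\mathbb E[Zg(Z)]=\sum_e\phi_e\nabla_eg,\qquad\frac d{du}\int g\,d\rho_u=\sum_ej_e(u)\nabla_eg,\tag{11}$$

*and for every $u$,*

$$\mathcal L:=\sum_e2\phi_e|e|\ln\frac{j_e(u)}{2\phi_e}+\sum_zM_z\ln\frac{\rho_u(z)}{P(z)}\ \ge\ (1-\gamma)\ln(1+\gamma).\tag{12}$$

*Proof.* Put $N=1+\gamma$. The right side of (12) is $-H(N,\gamma)$.

*Two atoms.* Let the upper atom have probability $r$. Take $\phi=\sqrt{\gamma r(1-r)}$, give the upper atom mass $U(u)$, and set $j=U'$. Then $\phi|e|=\gamma$. Lemma 2, with $g=\gamma$ and the two numbers $M_z+\gamma$ as $A_0,A_1$, proves (12).

*Three atoms.* Reflecting and reversing the path if necessary, assume the atoms are $z_1<z_2<z_3=z$ with $|z_1|\le z$. Write $M_i=M_{z_i}$, $\pi=P(z)$ and $\bar\pi=1-\pi$. Let $r_1,r_2$ be the conditional probabilities of the two lower atoms, whose conditional mean is $\bar z=-\pi z/\bar\pi$. Then $\pi\le1/2$, $\gamma\le z^2$, and $\gamma=g_1+g_2$, where

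$$g_1=\pi z^2/\bar\pi,\qquad g_2=\bar\pi r_1r_2(z_2-z_1)^2.$$

Take $\phi_{12}=\sqrt{\bar\pi g_2r_1r_2}$ and $\phi_{i3}=r_i\sqrt{g_1\pi\bar\pi}$ for $i=1,2$. For increasing functions $U,V$ chosen below, take

$$\rho_u=((1-V)(1-U),\ (1-V)U,\ V),$$

$$j_{12}=(1-V)U',\qquad j_{13}=(1-U)V',\qquad j_{23}=UV'.$$

These choices satisfy (11).

Put $K_i=2\phi_{i3}(z-z_i)\ge0$, so that $K_1+K_2=2g_1$, and put $y=\bar\pi(1+g_1)$. Collecting terms, $\mathcal L$ equals $g_2\ln\bar\pi$ plus two expressions of the form in Lemma 2. Their parameters are as follows.

- For $V$: $g=g_1$, $r=\pi$, $A_1=M_3+g_1=\pi(1+g_1)$ and $A_0=M_1+M_2+2g_2+g_1=y+g_2$. The total is $N$, and $A_1\le A_0$.
- For $U$: $g=g_2$, $r=r_2$ and $A_{i-1}=M_i+K_i+g_2$ for $i=1,2$. The total is $N-M_3=y+\gamma$.

In the second case $A_{i-1}=r_i(y+\gamma)$. Indeed,

$$M_i+K_i=\bar\pi r_i\big[1+\bar z^2-2\bar zz-(z_i-\bar z)^2\big],\qquad g_2=\bar\pi r_i(z_i-\bar z)^2+r_ig_2,$$

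so $A_{i-1}/r_i$ does not depend on $i$.

Choose $V$ and $U$ as in Lemma 2. Then $-\mathcal L=J(y)-\Delta_V-\Delta_U$, where

$$\begin{aligned}J(y)={}&H(N,g_1)+N\ln\frac N{1+g_1}-(y+g_2)\ln\Big(1+\frac{g_2}y\Big)\\&+g_2\ln\frac{(1+g_1)(y+\gamma)}y+(y+g_1)\ln\frac{y+g_1}{y+\gamma}.\end{aligned}$$

Regard $J$ as a function of $y$ with $g_1,g_2$ fixed. Substitution gives $J(1)=H(N,\gamma)$. By convexity,

$$-J'(y)=\int_0^{g_2}\Big(\frac1{y+v}+\frac1{y+\gamma-v}-\frac2{y+\gamma}\Big)dv\le g_2\Big(\frac1y-\frac1{y+\gamma}\Big).$$

Set $\delta=(1-z^2)/(1+g_1)$ and $b=g_1/\gamma$. Since $\bar\pi=z^2/(z^2+g_1)$, we have $(1-y)/y=g_1\delta/z^2\ge0$. Using $\gamma\le z^2$ and $\gamma/N\le1/4$,

$$J(y)-J(1)\le g_2\ln\frac{y+\gamma}{yN}\le\frac{g_2\gamma(1-y)}{Ny}\le\gamma\delta\,\frac{b(1-b)}4.\tag{13}$$

It remains to offset (13). Since $\bar\pi\ge\gamma/(\gamma+g_1)$ and $1+g_1\ge2(\gamma+g_1)$, we have $y\ge2\gamma$. For $V$, $1-g_1/A_1=\delta$ and $N-g_1\ge3\gamma$. For $U$, the bound $M_i\ge\bar\pi r_i(1-z^2)$ gives

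$$1-\frac{g_2}{A_{i-1}}\ge\frac{\delta y}{y+\gamma}\ge\frac{2\delta}3,$$

and $y+\gamma-g_2\ge2\gamma$. Lemma 2 therefore yields

$$\Delta_V+\Delta_U\ge\gamma\delta\Big[b\Big(0.115-\frac b{18}\Big)+\frac23(1-b)\Big(0.115-\frac{1-b}{12}\Big)\Big].$$

The bracket exceeds $b(1-b)/4$ by $(5b^2-3.62b+0.76)/36$. This quadratic has negative discriminant and is positive. Hence $-\mathcal L\le H(N,\gamma)$. ∎

#### D.2 Completion of the proof

*Step 1: reduction.* If $p_0=\frac12-\sum p_t>0$, append an independent Bernoulli variable with mean $p_0$. This multiplies the right side of Proposition 1 by $q_0$, and the left side by at least $q_0$. We may thus assume $\sum p_t=1/2$.

For $\varsigma\in\mathbb R_+^T$, define

$$F(\varsigma)=\max_{c\in\mathbb R^T}\frac{\varsigma^\top c}{\prod_t(1+c_t^2)}.$$

This function is continuous, nondecreasing and positively homogeneous. Suppose $\varsigma\ne0$. In terms of $p_t=c_t^2/(1+c_t^2)$ and $d=2\varsigma^\top c$, stationarity gives

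$$\varsigma_t=d\sqrt{p_tq_t},\qquad\sum_tp_t=\tfrac12,\qquad F=\frac d2\prod_tq_t.\tag{14}$$

The first two conditions determine $(d,p)$ uniquely, since each nonzero $p_t\le1/2$ decreases with $d$. Taking $X_t=2(\mathbb EY_t-Y_t)$, it suffices to prove

$$\mathbb ES_+\le F(\varsigma),\qquad S=\sum_tX_t,$$

for independent centred $X_t$ with standard deviations $\varsigma_t$.

Suppose this fails, and take $T$ minimal. Then $T\ge2$, because $\mathbb EX_+\le\varsigma/2=F(\varsigma)$ for one variable. Let $\Gamma_*>1$ be the supremum of $\mathbb ES_+/F(\varsigma)$, which is at most $\sqrt T$. Normalize a maximizing sequence by $\max\varsigma_t=1$ and pass to a weak limit. Means and $\mathbb ES_+$ converge by uniform integrability, and variances can only decrease. So the supremum is attained. By minimality, all $\varsigma_t>0$.

We may assume that each $X_t$ has at most three atoms, as in [3]. To see this, put $h_t(x)=\mathbb E(S-X_t+x)_+$. Richter's theorem [11] supplies a finitely supported law with the same expectations of $x$, $x^2$ and $h_t$. On that support, maximize the expectation of $h_t$ subject to the mass, mean and variance. An optimal vertex has at most three atoms. Repeat for each $t$.

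*Step 2: first-order conditions.* Take $(d,p)$ from (14), so $0<p_t<1/2$. Near $\varsigma$, the function $F$ is smooth in $v_t=\varsigma_t^2$, and the envelope theorem gives

$$\frac{\partial F}{\partial v_t}=\frac1{2d}\prod_{i\ne t}q_i.$$

Put $\kappa=2\mathbb ES_+/d=\Gamma_*\prod q_t$.

Mixing the law of $X_t$ with any finitely supported centred law cannot increase the ratio. Therefore the law of $X_t$ maximizes the expectation of $h_t(x)-\kappa x^2/(2dq_t)$ among such laws. A supporting line at $0$ to the concave envelope of this function gives

$$h_t(x)\le\lambda_0+\lambda_1x+\frac{\kappa x^2}{2dq_t},$$

with equality at the atoms of $X_t$. Taking expectations gives $\lambda_0=\kappa dq_t/2$. Since $h_t$ is convex, it is differentiable at these atoms, with the same derivative as the quadratic.

Let $f=\mathbf 1\{S>0\}$ and $Z_t=X_t/(dq_t)$, whose variance is $\gamma_t=p_t/q_t$. Evaluating $h_t'$ and $h_t-xh_t'$ at an atom gives

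$$\mathbb E[f\mid Z_t=z]=\lambda_1+\kappa z,\qquad\sum_{i\ne t}q_i\,\mathbb E[Z_if\mid Z_t=z]=\frac\kappa2q_t(1-z^2).\tag{16}$$

The sum is nonnegative because $f$ is nondecreasing in each coordinate. Thus $|Z_t|\le1$.

*Step 3: variables with three atoms.* If $X_t$ has three atoms, changing their probabilities moves $v_t$ in either direction while preserving the mean. Along this change $\mathbb ES_+$ is affine in $v_t$. Maximality forces $\partial^2F/\partial v_t^2\ge0$.

Now $d$ has positive derivative in $v_t$. For $i\ne t$, (14) shows that $\ln q_i$ has derivative $2p_i/(1-2p_i)$ with respect to $\ln d$. It follows that

$$\sum_{i\ne t}\frac{2p_i}{1-2p_i}\ge1.$$

If $p_t>1/4$, every denominator exceeds $1/2$ and the numerators sum to less than $1/2$, which is impossible. Hence $\gamma_t\le1/3$, and Lemma 3 applies to every $Z_t$.

*Step 4: integration along the path.* Attach a subscript $t$ to the objects in Lemma 3. Consider triples $(t,e,y)$, where $e$ is a pair of atoms of $Z_t$ and $y$ lists the other coordinates. Give them weights

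$$\nu(t,e,y)=\frac{2q_t}\kappa\,\phi_{t,e}\,\nabla_ef(y)\prod_{i\ne t}P_i(y_i)\ge0.$$

By the first identity in (16), the pair $(t,e)$ has total weight $2q_t\phi_{t,e}|e|$. By (11), the index $t$ then has weight $2q_t\gamma_t=2p_t$. So $\nu$ is a probability measure. By (11) and the second identity in (16),

$$\nu(t\ne i,\ y_i=z)=q_iM_{i,z}.$$

Let $A(u)$ be the expectation of $f$ under $\otimes_t\rho_{t,u}$. Then (11) gives

$$A'(u)=\mathbb E_\nu\Big[\frac\kappa{q_t}\,\frac{j_{t,e}(u)}{2\phi_{t,e}}\prod_{i\ne t}\frac{\rho_{i,u}(y_i)}{P_i(y_i)}\Big].$$

Apply Jensen's inequality, the marginals just computed, and (12). Since $1+\gamma_t=1/q_t$ and $q_t(1-\gamma_t)=q_t-p_t$,

$$\ln A'(u)\ge\ln\kappa+\sum_t\Big(2p_t\ln\frac1{q_t}+q_t\mathcal L_t\Big)\ge\ln\kappa+\sum_t\ln\frac1{q_t}=\ln\Gamma_*.$$

Thus $A'\ge\Gamma_*>1$ throughout $(0,1)$. This is impossible because $0\le A\le1$. ∎
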